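# Safety Control of Cooperative Traffic Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadraddini and Belta keep a traffic network free of congestion by repeating a finite sequence of signal settings, called an s-sequence. They show that a safe strategy yields an s-sequence after an arbitrarily small reduction of the demand. We ask whether this reduction is needed when the data are rational. It is not needed in networks without directed cycles. In general it is, and no algorithm can close the gap. From any Turing machine we construct a network, with rational data and a closed box as safe set, that has an s-sequence if the machine accepts, is safe but has no s-sequence if the machine runs forever, and is unsafe if it rejects. We also construct a network that can be kept free of congestion, but not by any computable sequence of signals. In these networks, which need not be planar, only one light has a choice to make and there are at most 396 directed cycles. The same results hold for two-mode positive linear systems whose modes both contract by a factor of four.

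## I. Introduction

A signal plan for a road network is usually a finite table that is executed over and over. Sadraddini and Belta [1] gave a formal justification for this practice. They consider order-preserving systems with a largest disturbance $w^*$ and a safe set that is closed downward. An *s-sequence* is a finite control sequence that, under $w^*$, leads some state through the safe set to a state that is no larger. Repeating it is safe for all admissible disturbances. They search for one by increasing its length, and they prove that its existence is *almost* necessary. Under boundedness and strict monotonicity assumptions, a safe strategy for $w^*$ gives an s-sequence for every strictly smaller bound.

In this paper, we ask whether the word "almost" is needed for the traffic networks that motivated [1]. With irrational data it plainly is, since a fully loaded junction may need an irrational share of green time. The question concerns rational data, which are what an algorithm receives.

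We show that some safe rational networks have no s-sequence, and that both safety and the existence of an s-sequence are undecidable (Theorem 1). For one network, every safe signal sequence is noncomputable (Theorem 2). These results concern the exact demand $w^*$, so they are consistent with the approximate result of [1].

The difficulty is that the initial state is free, the safe set is closed, and our networks forget their past exponentially fast, apart from two bounded entry queues. Suppose that a simulation spent longer and longer stretches on a repetitive task, such as copying a tape. A limit of these stretches would be a periodic safe trajectory, whatever the machine does. We must therefore force structure at every time scale, using only finitely many linear inequalities on discounted sums of past controls.

The method of [1] was extended to temporal logic in [2] and to other classes of monotone systems in [4]. Recent work computes invariant sets and abstractions of such systems [5], [6]. Our results limit every method that aims to decide exact safety for a class containing the traffic model of [1], [3].

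Optimal control of stochastic multiclass queueing networks is EXP-complete [7], and stability of certain scheduling policies with unbounded queues is undecidable [8]. Mortality of piecewise affine maps is undecidable [9], in a line of work that starts from Hooper [10]. So is point-to-point reachability for linear systems with nonconvex control sets [11]. We know of no earlier undecidability result for the existence of a safe trajectory in a closed box, either for this traffic model or for uniformly contracting linear modes.

Several ideas are borrowed. Comparing clocks that run at different rates comes from hybrid automata [12]. Forcing a hierarchy in order to force a computation is due to Berger [13], and our two theorems parallel the tiling theorems of Gurevich and Koryakov [14] and of Myers [15]. Storing one bit per level of a Toeplitz sequence appears in [16], and reading a grid along products of powers of two primes appears in [17]. The new ingredient is the test of Sec. V, which forces a hierarchy through discounted sums.

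Sec. II fixes notation and Sec. III states the problem. Sec. IV introduces a language of rules and realizes it by traffic networks. Sec. V gives the rule that forces the hierarchy. The theorems are proved in Sec. VI, and Sec. VII treats two special classes.

## II. Preliminaries

We write $\preceq$ for the componentwise order, $\mathcal R(a)=\{x: 0\preceq x\preceq a\}$, and $e_i$ for unit vectors. Norms are maximum norms, and $[P]$ is the indicator of a statement $P$. The matrix $x\wedge y=xy^T-yx^T$ vanishes exactly when $x$ and $y$ are linearly dependent.

The Dirichlet convolution of two sequences is $(f*g)_N=\sum_{ij=N}f_ig_j$. A scalar sequence with $f_1\neq0$ has an inverse for it.

For a power series $F(\zeta)$ with vector coefficients, $\operatorname{ord}F$ is the least exponent with a nonzero coefficient, and $\operatorname{ord}0=\infty$. For orders, $m>m'$ means $m\ge m'+1$. In particular, **$\infty>\infty$ counts as true**.

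Fix an odd prime $b$. The *level* $\nu(p)$ of an integer $p$ is the exponent of $b$ in $p$, with $\nu(0)=\infty$. For $p\ne0$, let $\operatorname{dig}(p)\in\{1,\dots,b-1\}$ be the residue of $p/b^{\nu(p)}$ modulo $b$.

**Definition 1.** A *digit sequence* is a sequence $d_p\in\{1,\dots,b-1\}$ indexed by an interval of integers. An integer $\theta$ is a *$k$-phase* of it if $d_p=\operatorname{dig}(\theta+p)$ whenever $\nu(\theta+p)\le k$.

**Lemma 1.** A digit sequence with at least $3b^k$ terms has at most one $k$-phase modulo $b^{k+1}$. A digit sequence that is infinite to the right and has a $k$-phase for every $k$ is not periodic.

*Proof.* Let $\theta,\theta'$ be $k$-phases with $i=\nu(\theta-\theta')\le k$. Take three successive indices $p$ with $b^i\mid\theta+p$. At one of them, both $\theta+p$ and $\theta'+p$ have level $i$. Their digits differ, a contradiction. If $P$ is a period, then $\theta+P$ is a $k$-phase whenever $\theta$ is, so every power of $b$ divides $P$. ∎

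Our Turing machines are deterministic and have a one-way tape. The input is an infinite bit sequence $a=(a_0,a_1,\dots)$. Cell $i\ge1$ initially holds $a_i$. Cell $0$ holds an end marker, so $a_0$ is ignored. We use the following standard form of a computation.

**Lemma 2.** From a machine $\mathcal M$ one can compute a finite set $\mathcal Q$ of positive integers, some marked accepting or rejecting, and a map $\psi:(\mathcal Q\cup\{0\})^2\times\{0,1\}\to\mathcal Q$ with the following properties. The map $\psi$ ignores its third argument unless its second is $0$. For $i,k\ge0$ define
$$Q_a(i,k)=\psi\big(Q_a(i-1,k),\,Q_a(i,k-1),\,a_i\big),$$
with $Q_a=0$ when an index is $-1$. Then $\mathcal M$ accepts (rejects) $a$ if and only if $Q_a$ takes an accepting (rejecting) value.

*Proof.* Let row $k$ hold the $k$-th configuration, shifted right by $k$ cells and padded on the left. A halting configuration is repeated forever. The cell in column $i$ is determined by the cells in columns $i-2,i-1,i$ of the previous row. It therefore suffices that each entry also store the cells in columns $i-1,i$ of the previous row. ∎

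## III. Problem Statement and Approach

### A. Traffic networks

We use the congestion-free model of [1], which is derived from [3]. A network is a directed graph whose edges are *links* and whose vertices are *junctions*. Entry links have no tail junction. Every link is labeled NS or EW. At each step, each junction chooses one of the two labels, and its incoming links with that label are green. The number $x_l$ of vehicles on link $l$ evolves by
$$x_l^+=x_l-z_l+w_l+\sum_k\beta_{kl}z_k,\qquad z_l=[l\text{ is green}]\min(x_l,c_l).\tag{1}$$

Here $c_l$ is the saturation flow and $w\in\mathcal R(w^*)$ is the demand. The turning ratio $\beta_{kl}\ge 0$ vanishes unless $k$ ends where $l$ begins. The ratios out of a link sum to at most one, and the remaining vehicles leave the network.

The safe set is a closed box $\mathcal S=\mathcal R(x^s)$. Storage capacities are taken large enough that they never limit a flow in $\mathcal S$. The right side of (1) is nondecreasing in $x$ and $w$, that is, the system is *cooperative*.

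### B. Problem formulation

From now on, trajectories are driven by $w\equiv w^*$.

**Definition 2.** An infinite control sequence is *safe* if its trajectory from some initial state stays in $\mathcal S$. A network is *safe* if it has a safe control sequence. An *s-sequence* [1] is a control sequence of length $T\ge1$ that has a trajectory in $\mathcal S$ with $x(T)\preceq x(0)$.

A network is safe exactly when the safety problem of [1] has a solution with a nonempty set of initial states. Indeed, any safe strategy produces a safe sequence against $w^*$. Conversely, for a safe trajectory, cooperativity makes $\bigcup_t\mathcal R(x(t))$ a robust control invariant set (RCIS). Cooperativity also shows that a safe sequence is safe from the origin, and that a repeated s-sequence is safe.

**Problem 1.** Does every safe network with rational data have an s-sequence? Can either property be decided?

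Both answers are negative already in the following class.

**Definition 3.** A *one-signal network* has rational data and $w_l^*>0$ for all $l$. Each junction has at most two incoming and two outgoing links, and all junctions but one have only EW incoming links. There are at most 396 directed cycles, and they are pairwise disjoint.

In our construction, the one real light writes a sequence of letters into the traffic. Cycles from which vehicles leak compute discounted sums of this sequence. The bounds $x^s$ compare these sums, and the comparisons force the sequence to contain a computation.

## IV. Rules and Their Realization

Let $\Sigma$ be a finite alphabet and $\sigma\in\Sigma^{\mathbb Z}$. Letters will be played in order of *decreasing* index, so the *past* of position $p$ is $\sigma_{p+1},\sigma_{p+2},\dots$. Fix the set of 396 rates
$$\Lambda=\{i,\ 137i,\ 139i:\ 1\le i\le132\}.$$

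**Definition 4.** A *register* assigns to each position $p$ the power series
$$F(\zeta)=F^0(\zeta)+\sum_{r\in\Lambda}\sum_{j\ge1}h_r(\sigma_{p+j})\,\zeta^{rj}.$$
Here the $h_r$ map $\Sigma$ to integer vectors, and $F^0$ is a fixed series with periodic integer coefficients. A *rule* is built with "and" and "or" from conditions on $\sigma_p$ and comparisons $\operatorname{ord}F\ge\operatorname{ord}G$ or $\operatorname{ord}F>\operatorname{ord}G$ between registers. A sequence is *admissible* if the rule holds at every $p\in\mathbb Z$.

**Lemma 3.** From a rule one can compute a finite set $\Gamma$, a map $\Gamma\to\Sigma$ and $\mu_0>0$ with the following property. For each rational $\mu\in(0,\mu_0]$, one can attach to every $g\in\Gamma$ finitely many rational inequalities
$$\sum_{r\in\Lambda}\sum_{j\ge1}h_r(\sigma_{p+j})\,\mu^{rj}\le\eta,\qquad h_r\ge0,\tag{2}$$
so that the rule holds at $p$ if and only if the inequalities of some $g$ mapped to $\sigma_p$ hold. In particular, the rule at $p$ defines a closed subset of $\Sigma^{\mathbb Z}$.

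*Proof.* Let $C\ge1$ bound all coefficients of the registers in the rule, and let $\mu\le\mu_0=1/(17C^2)$. The coefficients are integers, so
$$\tfrac12\mu^{\operatorname{ord}F}\le\|F(\mu)\|\le2C\mu^{\operatorname{ord}F}.$$
Hence, for $\kappa\in\{0,1\}$ and also for infinite orders,
$$\operatorname{ord}F\ge\operatorname{ord}G+\kappa\iff\|F(\mu)\|\le4C\mu^\kappa\|G(\mu)\|.$$

The right side is a disjunction, over a signed coordinate of $G$, of conjunctions of linear inequalities. Put the rule in disjunctive normal form. Its shape does not depend on $\mu$. Let $\Gamma$ consist of the pairs of a letter and a clause whose conditions on $\sigma_p$ that letter meets. Adding constants to the $h_r$ and adjusting $\eta$ makes $h_r\ge0$. ∎

Next we pass to bits. The *codeword* of $g\in\Gamma$ is $111000$ followed by one pair of bits for each element of $\Gamma$. The pair is $10$ for $g$ and $01$ for every other element. Codewords have length $L=6+2|\Gamma|$. In a concatenation of codewords, $111000$ occurs only at the start of a codeword.

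Fix a rational $\mu\in(0,\min(\mu_0,8^{-L})]$. An *encoding* of an admissible $\sigma$ is obtained by choosing at each $p$ some $g_p$ as in Lemma 3, and writing the codewords in order of decreasing $p$. A periodic admissible sequence has a periodic encoding. Let $X\subseteq\{0,1\}^{\mathbb Z}$ be the set of all shifts of encodings. For $v\in\{0,1\}^{\mathbb Z}$, put
$$Y_r(t)=\sum_{j\ge0}\mu^{rj}\,v(t-jL).$$

**Lemma 4.** The set $X$ is defined by finitely many computable conditions "$s(t)\le\eta$ for all $t$". Each $\eta$ is a positive rational, and each $s$ is a finite nonnegative rational combination of delayed copies of $v$, $1-v$ and the $Y_r$.

*Proof.* For a word $W$, let $N_W(t)$ count the places where $W$ agrees with the $|W|$ bits of $v$ that end at time $t$. This is a sum of delayed copies of $v$ and $1-v$.

Impose $N_W\le2L-1$ for each word $W$ of length $2L$ that occurs in no concatenation of codewords. Then every window of length $2L$ contains $111000$, and each such occurrence begins two successive codewords. So these conditions say exactly that $v$ is a concatenation of codewords.

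Suppose that the codeword of $g_p$ ends at time $t$. Then $[g_{p+j}=g']=v(t-jL-o)$, for an offset $o\in[0,L)$ that depends only on $g'$. Thus the left side of (2) is a nonnegative combination $s(t)$ of delayed copies of the $Y_r$.

For an inequality attached to $g$, let $W$ be the codeword of $g$, and impose $s+RN_W\le\eta+RL$. For large $R$, this is void unless $N_W(t)=L$, in which case it is (2). ∎

**Lemma 5.** From a rule one can compute a one-signal network with the following properties, where $v(t)=1$ means that the distinguished junction chooses NS.

1. Every $v\in X$ is the signal of a trajectory in $\mathcal S$, which is periodic if $v$ is.
2. For every safe control sequence, all two-sided limits of forward shifts of its signal $v$ lie in $X$.
3. For every safe control sequence there is a time $t_0$ with this property: from any word $W$ that occurs in no element of $X$, one can compute $t_W$ such that no occurrence of $W$ in $v$ starts after $t_0+t_W$.

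*Proof.* The distinguished junction has one NS and one EW entry link, each with $c_l=1$, $w_l^*=1/2$ and $x_l^s=5$. All other links are *auxiliary*. They are labeled EW and have $c_l=2$, $w_l^*=1$ and $x^s_l=3/2$, although some of these bounds are lowered below. All turning ratios are at most $1/8$.

Call a trajectory in $\mathcal S$ *steady* if, at every step, all auxiliary links are green and the green entry link holds at least one vehicle. Along a steady trajectory the entry links discharge $v(t)$ and $1-v(t)$, and the auxiliary links obey a linear recursion with row sums at most $1/4$. For each two-sided $v$, this recursion has a unique bounded solution, with values in $[1,4/3]$.

Say that an auxiliary link *carries* a signal $s$ if this solution has the form
$$x_l(t)=\bar x_l+\kappa_l\,s(t-\Delta_l),$$
with a rational constant $\bar x_l$, a rational gain $\kappa_l>0$ and a delay $\Delta_l$ that do not depend on $v$. We use four constructions.

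- Each entry link feeds one auxiliary link. These two links carry $v$ and $1-v$.
- A junction with one incoming and two outgoing links copies a signal.
- Appending links increases a delay, and lowering the turning ratio into an appended link lowers a gain. So two signals can be given any relative delay and any positive rational relative gain. A junction that merges them then adds them.
- Feed a copy of $v$ into a cycle of $L$ links whose turning ratios have product $\mu^r\le8^{-L}$. A link that branches off this cycle carries $Y_r$.

With one cycle for each $r\in\Lambda$, we obtain for each condition $s\le\eta$ of Lemma 4 a separate link that carries $s$. Give it the bound $\min(3/2,\ \bar x_l+\kappa_l\eta)$. The signal of every two-sided steady trajectory now lies in $X$.

Conversely, let $v\in X$. Put three vehicles on each entry link at the start of a codeword. Both queues stay in $[3/2,9/2]$ and return to three at the end of every codeword. Together with the bounded auxiliary solution, this proves 1.

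Now run a safe control sequence from the origin. From time $1$ on, every auxiliary link holds at least one vehicle. A red light would raise this to at least two, so these links are always green. The sum of the two entry queues is a multiple of $1/2$ and is at most $10$. It never decreases, and it increases whenever the green entry link holds less than one vehicle. Hence the trajectory is steady from some time $t_0$ on. Limits of steady trajectories are steady, which proves 2.

For 3, compactness gives an integer $t$ such that no finite steady trajectory displays $W$ with $t$ further steps on each side. For a given $t$, this is decided by finitely many rational linear programs. Search for such a $t$ and take it as $t_W$. ∎

## V. A Rule That Forces a Hierarchy

Let $b\in\{137,139\}$. For a digit sequence $y=(y_1,y_2,\dots)$, define
$$\varphi(y)_j=\begin{cases}j\bmod b,& b\nmid j,\\ y_{j/b},& b\mid j.\end{cases}$$
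The only fixed point of $\varphi$ is $(\operatorname{dig}(j))_{j\ge1}$. We measure the failure of $y$ to be fixed by
$$\epsilon_j(y)=e_{y_j}-e_{\varphi(y)_j},\qquad D(y;\zeta)=\sum_{j\ge1}\epsilon_j(y)\,\zeta^j.$$
When $y$ is the past of a position, $D$ is a register with rates $1$ and $b$. The definitions give
$$D(\varphi(y);\zeta)=D(y;\zeta^b).\tag{3}$$

A *template* is a digit word $\tau_1\cdots\tau_{132}$ such that, for some $d\in\{1,\dots,b-1\}$, we have $\tau_i\equiv d+i\pmod b$ for all $i\ne b-d$. The index $b-d$ is the *hole*. If it lies in the word, its digit is arbitrary. Put $\epsilon_i(\tau)=e_{\tau_i}-e_i$. Note that $\tau_1=1$ only if the hole is at $1$, and then $\tau$ begins $1,1,2$.

We want to check that $y$ begins with a template, by a test that is invariant under $\varphi$. The order of $D$ reveals only the first discrepancy, which hides all later ones. The following register cancels the expected discrepancies in pairs:
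$$E^\tau(y;\zeta)=\sum_{i=1}^{132}\epsilon_i(\tau)\wedge D(y;\zeta^i).$$
For $N\le132$, its coefficient of $\zeta^N$ is
$$\sum_{ij=N}\epsilon_i(\tau)\wedge\epsilon_j(y).\tag{4}$$

**Definition 5.** The sequence $y$ *passes* if $\operatorname{ord}E^\tau>66\operatorname{ord}D$ for some template $\tau$.

This is a rule, because $66\operatorname{ord}D$ is the order of $D(y;\zeta^{66})$ and all rates involved lie in $\Lambda$.

**Lemma 6.**

1. The sequence $\varphi(y)$ passes if and only if $y$ does.
2. If $y$ begins with a template, then $\operatorname{ord}D\le2$ and $y$ passes.
3. No sequence that begins $1,1,1$ passes.
4. If $y$ passes and $y_1\ne1$, then $y_1\cdots y_6$ is the beginning of a template.

*Proof.* Part 1 follows from (3), which multiplies both orders by $b$.

For part 2, let $\tau$ be the template with which $y$ begins. One of $\epsilon_1(y),\epsilon_2(y)$ is nonzero, and (4) vanishes for all $N\le132$ by antisymmetry.

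In parts 3 and 4, suppose that $y$ passes with the template $\tau$. Then (4) vanishes for all $N\le66$.

For part 3, we have $\epsilon_1(y)=0$, $\epsilon_2(y)=e_1-e_2$ and $\epsilon_3(y)=e_1-e_3$. If $\tau_1\ne1$, the cases $N=2,3$ make the last two vectors both parallel to $\epsilon_1(\tau)\neq0$, which is impossible. If $\tau_1=1$, then (4) for $N=9$ equals $(e_2-e_3)\wedge(e_1-e_3)\ne0$.

For part 4, we first note that $\tau_1\ne1$. Otherwise $N=2,3$ would make $e_1-e_2$ and $e_2-e_3$ both parallel to $\epsilon_1(y)\neq0$.

Write $\epsilon_i=\epsilon_i(\tau)$ and $\delta_i=e_{y_i}-e_{\tau_i}$, so that $\epsilon_i(y)=\epsilon_i+\delta_i$. By antisymmetry, $\sum_{ij=N}\epsilon_i\wedge\delta_j=0$ for $N\le66$. Let $\ell$ extract the first coordinate of a vector. The first row of this identity reads $(\ell\epsilon)*\delta=(\ell\delta)*\epsilon$. Since $\ell\epsilon_1=-1$, we can invert $\ell\epsilon$. This gives a scalar sequence $\gamma$ with
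$$\delta_N=(\gamma*\epsilon)_N,\qquad N\le66.\tag{5}$$

Suppose that the least index $j$ with $\delta_j\ne0$ satisfies $j\le6$. By (5), $\gamma_i=0$ for $i<j$, and $\delta_j=\gamma_j\epsilon_1$ with $\gamma_j\neq0$. Hence $\{y_j,\tau_j\}=\{\tau_1,1\}$. As $y_1\ne1$, we have $j\ge2$.

Before the hole, the digits of a template are distinct and different from $1$. So the hole $s$ satisfies $s\le j$. Consequently $\tau_i\ge b-5\ge132$ for $i<s$, and $\tau_i=i-s$ for $i>s$.

The numbers $7$, $11$, $7j-s$ and $11j-s$ are distinct, because $7j-s\ge12$. We can therefore choose $q\in\{7,11\}$ with $\tau_s\notin\{q,\ jq-s\}$. Since $q$ is a prime larger than $j$, (5) gives
$$\delta_{jq}=\gamma_j(e_{q-s}-e_q)+\sum_{i\mid j}\gamma_{jq/i}\,\epsilon_i.$$

The last sum involves only the digit $\tau_s$, digits at most $6$, and digits at least $132$. Also $q<jq-s<66$. So coordinate $jq-s$ of the right side is zero. But $\delta_{jq}=e_{y_{jq}}-e_{jq-s}$, so $\delta_{jq}=0$. This is impossible, because coordinate $q$ of the right side is $-\gamma_j\ne0$. ∎

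**Lemma 7.** If the past of every position of a two-sided digit sequence $d$ passes, then $d$ has a $k$-phase for every $k$.

*Proof.* By part 3 of Lemma 6, successive digits different from $1$ are at most three positions apart. By part 4, each of them begins a window of length six that has a $0$-phase. Successive windows share at least three positions, so by Lemma 1 their phases agree modulo $b$. Thus $d$ has a $0$-phase $\theta$.

Put $\tilde d_p=d_{bp-\theta}$. The past of $bp-\theta$ in $d$ is the image under $\varphi$ of the past of $p$ in $\tilde d$. By part 1 of Lemma 6, $\tilde d$ satisfies the hypothesis of the present lemma. If $\tilde\theta$ is a $k$-phase of $\tilde d$, then $\theta+b\tilde\theta$ is a $(k+1)$-phase of $d$. The claim follows by induction. ∎

## VI. Undecidability of the Existence of s-Sequences

Fix a machine $\mathcal M$, and let $b=137$ and $b'=139$. We shall store $Q_a(i,k)$ at the positions that have level $i$ in base $b$ and level $k$ in base $b'$. A letter of $\Sigma$ consists of

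- a digit $d$ in base $b$ and a digit $d'$ in base $b'$;
- two bits $\alpha,\alpha^+$, meant to be the input bits for the letter's own level in base $b$ and for the next level;
- two entries $\mathrm{lt},\mathrm{bl}\in\mathcal Q\cup\{0\}$ (left and below), such that $\mathrm{val}=\psi(\mathrm{lt},\mathrm{bl},\alpha)$ is not rejecting;
- an optional *flag*, which lets the hierarchy stop once acceptance has been witnessed.

At a position $p$, let $m$ and $m'$ be the orders of $D$ for the two digit tracks. Define the registers
$$\Phi=\sum_{j\ge1}[p+j\text{ is flagged}]\,\zeta^j,\qquad H=\sum_{j\ge1}[\mathrm{val}_{p+j}\text{ is accepting}]\,\zeta^j,$$
$$B=\sum_{j\ge1}\big(\mathrm{lt}_{p+j}\,\zeta^j-\mathrm{val}_{p+j}\,\zeta^{bj},\ \ \mathrm{bl}_{p+j}\,\zeta^j-\mathrm{val}_{p+j}\,\zeta^{b'j}\big).$$

The register $B$ checks the recursion of Lemma 2. If $q\ge1$ is prime to $bb'$ and $a_i=\alpha_{p+qb^i}$, then induction on $i+k$ gives
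$$\mathrm{val}_{p+j}=Q_a(i,k)\quad\text{whenever } j=qb^ib'^k<\operatorname{ord}B.\tag{6}$$

For a digit $f$ in base $b$ and a bit $\alpha$, let $G_{f,\alpha}$ be the register whose coefficient of $\zeta^j$, for $j\geq1$, is
$$[d_{p+j}=f,\ \alpha_{p+j}=\alpha]-\begin{cases}[j\equiv f \ (\mathrm{mod}\ b),\ \alpha=0],& b\nmid j,\\ [d_{p+j/b}=f,\ \alpha^+_{p+j/b}=\alpha],& b\mid j.\end{cases}\tag{7}$$

Write $\bar\alpha=1-\alpha_p$. The rule of $\mathcal M$ is the conjunction of the following conditions.

- **(R1)** The past in the track $d$ passes, or $m\ge\operatorname{ord}\Phi$. The same holds for $d'$ and $m'$.
- **(R2)** $2\operatorname{ord}B\ge\min(m,m')$.
- **(R3)** If $p$ is flagged, then $\operatorname{ord}B>\operatorname{ord}H$ and $m>\operatorname{ord}H$.
- **(R4)** If $d_p<b-1$, then $\operatorname{ord}G_{d_p+1,\bar\alpha}>m$. If $d_p=b-1$, then $\operatorname{ord}G_{f,\bar\alpha}>3m$ for $f=1$ or for $f=2$.

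The factors $2$ and $3$ are obtained by substituting $\zeta^2$ and $\zeta^3$, so all rates lie in $\Lambda$.

**Lemma 8.** If $\mathcal M$ does not reject some input, then there is an admissible sequence without flags. If $\mathcal M$ accepts some input, then there is a periodic admissible sequence.

*Proof.* Let $a$ be the input, with $a_0=0$. For the first claim, put $K=\infty$, use no flags, and consider positions $p\ge1$.

For the second claim, consider all $p\in\mathbb Z$. Choose an accepting entry $Q_a(i_0,k_0)$ and put $j_0=b^{i_0}b'^{k_0}$. Choose $K_0$ with $b^{K_0}>j_0$, flag the multiples of $(bb')^{K_0}$, and choose $K$ with $b^K\ge(bb')^{K_0}$.

In both cases, let $k$ and $k'$ be the levels of $p$ in the two bases, truncated at $K$. Let $d_p=\operatorname{dig}(p)$ if $k<K$, and $d_p=2$ if $k=K$. Define $d'_p$ likewise, and set
$$\alpha_p=a_k,\quad\alpha_p^+=a_{k+1},\quad\mathrm{lt}_p=Q_a(k-1,k'),\quad\mathrm{bl}_p=Q_a(k,k'-1).$$
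Then $\mathrm{val}_p=Q_a(k,k')$ is not rejecting. We check the rule at $p$.

*(R1).* The past in the track $d$ is $\varphi^k(y)$, where $y_i=d_{p+ib^k}$. If $k<K$, then $y$ begins with a template. So the past passes and $m\in\{b^k,2b^k\}$, with $m=b^k$ unless $d_p=b-1$. If $k=K$, then $y_1=2$, so $m=b^K\ge\operatorname{ord}\Phi$. The track $d'$ is treated in the same way.

*(R2).* For $1\le j<\min(b^k,b'^{k'})$, the position $p+j$ has the same two levels as $j$. Hence $\operatorname{ord}B\ge\min(b^k,b'^{k'})\ge\min(m,m')/2$.

*(R3).* At a flagged position, $k,k'\ge K_0$. Thus $\operatorname{ord}H\le j_0<b^{K_0}\le\min(\operatorname{ord}B,m)$.

*(R4).* For $j<b^{k+1}$, the subtracted term in (7) equals $[\operatorname{dig}(j)=f,\ a_{\nu(j)}=\alpha]$. It cancels the first term when $\nu(j)<k$. When $\nu(j)=k$ and $\alpha=\bar\alpha$, the subtracted term is zero. The first term is then zero as well, unless $p+j$ has truncated level above $k$ and digit $f$. This requires $k<K$ and $j=(b-d_p)b^k$.

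If $d_p<b-1$, this value of $j$ exceeds $m$. If $d_p=b-1$, choose $f\in\{1,2\}$ different from $d_{p+b^k}$. Then $\operatorname{ord}G_{f,\bar\alpha}\ge b^{k+1}>3m$.

For finite $K$, the sequence is periodic and admissible. For $K=\infty$, the rule holds at all $p\ge1$. It is a closed condition by Lemma 3, so a two-sided limit of shifts is admissible. ∎

Call a word over $\Sigma$ *$k$-regular with bit $\alpha$* if its track $d$ has a $k$-phase $\theta$ such that $\alpha_p=\alpha$ whenever $\nu(\theta+p)=k$.

**Lemma 9.** Let $\sigma$ be admissible.

1. If $\sigma$ has no flags, then it is not periodic. Moreover, there is an input $a$, not rejected by $\mathcal M$, such that $\sigma$ is $k$-regular with bit $a_k$ for every $k$.
2. If $\sigma$ has a flag, then $\mathcal M$ does not reject some input. If $\sigma$ is also periodic, then $\mathcal M$ accepts some input.

*Proof.* Without flags, $\operatorname{ord}\Phi=\infty$. A past with $D=0$ passes, so (R1) says that all pasts pass in both tracks. By Lemma 7, both tracks have a $k$-phase for every $k$. By Lemma 1, $\sigma$ is not periodic.

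Let $\theta$ be a $k$-phase of $d$. Call $p$ a *$k$-position* if $\nu(\theta+p)=k$. By Lemma 1 this does not depend on the choice of $\theta$. At a $k$-position, (3) gives $m\ge b^k$.

Suppose that $p$ and $p+j$ are $k$-positions, where $j=ib^k$ and $1\le i\le3$, and let $f=d_{p+j}$. The subtracted term in (7) can be nonzero only for the digit $i$, whereas $f\equiv d_p+i\not\equiv i$. Thus the coefficient of $\zeta^j$ in $G_{f,\bar\alpha}$ is $[\alpha_{p+j}\ne\alpha_p]$.

The $k$-positions come in runs with digits $1,\dots,b-1$. The first part of (R4), with $i=1$, makes $\alpha$ constant on each run. The second part, with $i=2$ or $i=3$, carries this value to the next run. So all $k$-positions have the same bit, which we call $a_k$.

Given $K$, take $K$-phases $\theta$ and $\theta'$ of the two tracks. The Chinese remainder theorem gives a position $p$ with $b^K\mid\theta+p$ and $b'^K\mid\theta'+p$. There $m,m'\ge b^K$, so $\operatorname{ord}B\ge b^K/2$ by (R2). Also $\alpha_{p+b^i}=a_i$ for $i<K$. By (6) with $q=1$, the entry $Q_a(i,k)$ is not rejecting when $b^ib'^k<b^K/2$. As $K$ is arbitrary, part 1 follows.

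Now let $p$ be flagged. If $\operatorname{ord}H$ is finite, then (R3) and (6), applied to $j=\operatorname{ord}H$, show that $\mathcal M$ accepts some input.

Otherwise (R3) gives $\operatorname{ord}B=m=\infty$. Then (6) with $q=1$ gives an input that is not rejected. In this case the past of $p$ in the track $d$ is the fixed point of $\varphi$, so $\sigma$ is not periodic, by Lemma 1. ∎

**Theorem 1.** From any Turing machine $\mathcal M$ that ignores its input, one can compute a one-signal network such that:

1. if $\mathcal M$ accepts, the network has an s-sequence;
2. if $\mathcal M$ runs forever, the network is safe but has no s-sequence;
3. if $\mathcal M$ rejects, the network is not safe.

*Proof.* Apply Lemma 5 to the rule of $\mathcal M$. By its parts 1 and 2, the network is safe exactly when an admissible sequence exists.

A periodic admissible sequence gives a periodic trajectory in $\mathcal S$, and hence an s-sequence. Conversely, a repeated s-sequence is safe. By part 2 of Lemma 5, it gives a periodic element of $X$, which decodes to a periodic admissible sequence.

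The three claims now follow from Lemmas 8 and 9. ∎

**Corollary 1.** The following hold for one-signal networks.

1. The existence of an s-sequence is complete among recursively enumerable (r.e.) problems, and safety is complete among their complements.
2. No computable function of the network bounds the length of a shortest s-sequence, when one exists.
3. Some safe network has no nonempty semialgebraic RCIS in $\mathcal S$.

*Proof.* For a fixed length, the existence of an s-sequence is decided by finitely many linear programs. By König's lemma, a network is unsafe exactly when all control sequences of some finite length leave $\mathcal S$ from the origin. So both of these properties are r.e., and Theorem 1 gives 1. A computable bound on the length would contradict 1, which proves 2.

Fix a polynomial description of a set, with unknown real coefficients. By Tarski's theorem, one can decide whether some choice of coefficients gives a nonempty RCIS in $\mathcal S$. If 3 failed, enumerating such descriptions would make safety r.e., and hence decidable. ∎

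In particular, finite unions of boxes or polytopes cannot certify every safe network. The next theorem shows that the controller itself may be out of reach.

**Theorem 2.** There is a safe one-signal network that has no computable safe control sequence.

*Proof.* By a classical theorem of Kleene, there are disjoint r.e. sets $U_0,U_1$ of positive integers that no computable set separates. Let $\mathcal M$ enumerate them, and reject when it finds some $k\in U_i$ with $a_k\ne i$. Some inputs are never rejected, and none of these is computable. Add the condition "$p$ is not flagged" to the rule of $\mathcal M$, and apply Lemma 5. The network is safe by Lemma 8.

Suppose that it has a computable safe control sequence. By part 3 of Lemma 5, the signal is eventually a concatenation of codewords. It therefore decodes to a computable one-sided sequence $\omega$ over $\Sigma$. By part 2 of that lemma, some limit $\sigma$ of its shifts is admissible. Let $a$ be the input that Lemma 9 assigns to $\sigma$. We show how to compute $a_k$ from $k$.

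List the words of length $4b^k$ that are not $k$-regular. By Lemma 9, none occurs in an admissible sequence, so none of their finitely many encodings occurs in $X$. By part 3 of Lemma 5, we can compute a time after which every window of $\omega$ of this length is $k$-regular. The time $t_0$ in that lemma is a single constant that does not depend on $k$.

Successive windows overlap in at least $3b^k$ positions. By Lemma 1 they have the same $k$-phase modulo $b^{k+1}$. The overlap contains a $k$-position, so they also have the same bit. Windows of $\sigma$ occur arbitrarily late in $\omega$, so this bit is $a_k$.

Thus $a$ is computable and not rejected, a contradiction. ∎

**Remark 1.** Feedback does not help. Consider any algorithm that chooses the lights from the exact history of states. Against $w\equiv w^*$ and from a rational initial state, it produces a computable control sequence. In the network of Theorem 2, it therefore fails from every rational initial state.

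## VII. Case Studies

We return to the two kinds of systems that serve as examples in [1].

### A. Two-mode positive linear systems

**Corollary 2.** Theorems 1 and 2 and Corollary 1 also hold for the systems
$$x^+=A_ux+w,\qquad u\in\{0,1\},\quad w\in[0,1]^n,$$
with a closed rational box as safe set. Here $n$ is unrestricted, and $A_0,A_1$ are nonnegative rational matrices that differ in one column and have row sums at most $1/4$.

*Proof.* In Lemma 5, keep the linear recursion of the auxiliary links. Replace the two entry links by one coordinate with $x_0^+=w_0$ and bound $1$. Mode $1$ adds $x_0/8$ to the link that carried $v$, and mode $0$ adds it to the link that carried $1-v$. From time $1$ on, the auxiliary coordinates evolve as along a steady trajectory. So Lemma 5 holds for these systems, and the remaining proofs are unchanged. ∎

### B. Traffic networks with few cycles

Cycles are necessary for our negative results.

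**Proposition 1.** A network with rational data and no directed cycle is safe if and only if it has an s-sequence, and this is decidable.

*Proof.* Start from the origin. By (1) and induction along a topological order of the links, one can compute integers $q_l$ such that $q_lx_l(t)\in\mathbb Z$ for all times and all controls. So the states reachable within $\mathcal S$ form a finite computable graph. The network is safe exactly when this graph has a cycle, and such a cycle is an s-sequence. ∎

We have not determined the least number of cycles that gives undecidability, and 396 is only an upper bound. In particular, the case of one cycle, which includes the twelve-link network of [1], remains open.

Our examples are also exactly critical. By [1, Theorem 3], every safe one-signal network acquires an s-sequence when all demands are lowered by any sufficiently small positive amount. Theorems 1 and 2 show that this allowance cannot be removed, even if s-sequences are replaced by arbitrary algorithms.
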